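\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Yset}{\mathbb{Y}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\mapS}{\bar{\mathrm{S}}}
\newcommand{\mapR}{\mathrm{R}}
\newcommand{\lyap}{\mathrm{W}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\as}{\PP\text{-a.s.}}

\begin{document}

\title{Short proofs of convergence for Block Online EM, the log-likelihood and the score in Hidden Markov Models}
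\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note gives short proofs of the three theorems proved by Le Corff and Fort in the supplement \cite{supp} to their paper \cite{main}. Section~\ref{sec:boem} treats the one we regard as the main theorem, the almost sure convergence of the Block Online EM (BOEM) algorithm (\cite[Theorem~4.4]{main}, proved in \cite[Section~2.1]{supp}). Section~\ref{sec:hmm} treats the convergence of the normalized log-likelihood and score \cite[Theorems~3.8 and~3.12]{supp}. No result of \cite{main,supp} is used.

All three follow from one contraction inequality and one law of large numbers, in which every summand is replaced by a function of a fixed number of observations. This law is uniform in the parameter, so it may be evaluated at the current iterate, however that iterate depends on the data. A variance bound then replaces the $\mathrm{L}_p$ estimate at a random parameter \cite[Theorem~4.1]{main} on which the original proof rests. We need no forward or backward smoothing kernel, no derivative of a filter or of a likelihood increment, and no subadditive ergodic theorem. The probabilistic inputs are Birkhoff's theorem and Davydov's covariance inequality. The ingredients are classical and are credited where they appear; the contribution is the shorter route.

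Section~\ref{sec:model} fixes the setting. Section~\ref{sec:remarks} discusses the hypotheses. In particular, the proof of \cite[Theorem~3.8]{supp} uses a finiteness condition missing from its statement, and we show that the statement fails without it.

\section{Model and assumptions}
\label{sec:model}

The parameter $\theta$ ranges over a compact set $\Theta\subset\Rset^{d_\theta}$. The hidden chain has transition density $m_\theta(x,x')$ with respect to a finite measure $\lambda$ on $\Xset$, and the emission density is $g_\theta(x,y)$ with respect to a $\sigma$-finite measure $\mu$ on $\Yset$. Put
\[
q_\theta(x,x',y)\eqdef m_\theta(x,x')g_\theta(x',y)\;,\qquad b_\theta(y)\eqdef\int g_\theta(x,y)\lambda(\rmd x)\;.
\]
It is understood that $g_\theta>0$ and $b_\theta<\infty$, so that the logarithms below are finite. The observations $\bfY=\{Y_t\}_{t\in\Zset}$ need not come from the model. The shift is denoted by $\vartheta$, and we freely discard sets of values of $y$ that are negligible for the law of $Y_0$. For a function $h_\theta(x,x',y)$, write $h^*(y)\eqdef\sup_{\theta,x,x'}|h_\theta(x,x',y)|$. The assumptions are numbered as in \cite{supp}.

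\begin{itemize}
\item[\textbf{H1}]
\begin{enumerate}[(a)]
\item $\log q_\theta(x,x',y)=\phi(\theta)+\langle S(x,x',y),\psi(\theta)\rangle$, where $S$ takes values in $\Rset^d$ and $\phi,\psi$ are continuous.
\item The convex hull of the range of $S$ lies in an open set $\Sset$.
\item For $s\in\Sset$, the function $\phi+\langle s,\psi\rangle$ has a unique maximizer $\bar\theta(s)$ in $\Theta$, and $\bar\theta$ is continuous on $\Sset$.
\end{enumerate}
\item[\textbf{H2}] $0<\sigma_-\le m_\theta(x,x')\le\sigma_+<\infty$ for all $\theta,x,x'$. We set $\kappa\eqdef1-(\sigma_-/\sigma_+)^2$.
\item[\textbf{H3}]-($p$) $\EE[S^*(Y_0)^p]<\infty$.
\item[\textbf{H4}]
\begin{enumerate}[(a)]
\item $\bfY$ is stationary, and the coefficients
\[
\beta(n)\eqdef\sup_{B\in\sigma(Y_t,\,t\ge n)}\EE\big|\PP(B\mid Y_t,\,t\le0)-\PP(B)\big|
\]
decay geometrically.
\item $\log\inf_\theta b_\theta(Y_0)$ and $\log\sup_\theta b_\theta(Y_0)$ are integrable.
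\end{enumerate}
\item[\textbf{H5}] The block sizes are $\tau_n=\lfloor cn^a\rfloor$, with $c>0$ and $a>1$.
\end{itemize}

Given a distribution $\chi$ on $\Xset$ and integers $r\le t$, consider the measure
\begin{equation}
\label{eq:path}
\chi(\rmd x_r)\prod_{i=r+1}^{t}m_\theta(x_{i-1},x_i)\,g_\theta(x_i,Y_i)\,\lambda(\rmd x_i)\;.
\end{equation}
The logarithm of its mass is the log-likelihood $\ell^{\chi,r}_{\theta,t}$, with increments $\delta^{\chi,r}_{\theta,t}\eqdef\ell^{\chi,r}_{\theta,t+1}-\ell^{\chi,r}_{\theta,t}$. Its normalization is the smoothing law $P^{\chi,r}_{\theta,t}$. For $r<s\le t$, let $\Phi^{\chi,r}_{\theta,s,t}(h)$ be the mean of $h(x_{s-1},x_s,Y_s)$ under this law. These definitions give
\begin{equation}
\label{eq:ratio}
\ell^{\chi,r}_{\theta',t}-\ell^{\chi,r}_{\theta,t}
=\log\int\exp\Big\{\sum_{s=r+1}^t(\log q_{\theta'}-\log q_\theta)(x_{s-1},x_s,Y_s)\Big\}\,\rmd P^{\chi,r}_{\theta,t}\;.
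\end{equation}

Let $T_n\eqdef\tau_1+\dots+\tau_n$ and $T_0\eqdef0$. From $\theta_0\in\Theta$ and distributions $\chi_n$, the BOEM algorithm computes
\[
S_n\eqdef\frac1{\tau_{n+1}}\sum_{s=T_n+1}^{T_{n+1}}\Phi^{\chi_n,T_n}_{\theta_n,s,T_{n+1}}(S)\;,\qquad
\theta_{n+1}\eqdef\bar\theta(\widetilde S_n)\;,
\]
where $\widetilde S_n\in\Sset$ is either $S_n$ or a Monte Carlo approximation of it.

\begin{itemize}
\item[\textbf{H6}]-($p$) $\|S_n-\widetilde S_n\|_p=O(\tau_{n+1}^{-b})$ for some $b\ge(a+1)/(2a)$.
\end{itemize}

Finally, define
\begin{equation}
\label{eq:limits}
\ell(\theta)\eqdef\EE\Big[\lim_{k\to\infty}\delta^{\chi,-k}_{\theta,0}\Big]\;,\qquad
\mapS(\theta)\eqdef\EE\Big[\lim_{k\to\infty}\Phi^{\chi,-k-1}_{\theta,0,k}(S)\Big]\;.
\end{equation}
Section~\ref{sec:hmm} shows that both limits exist and do not depend on $\chi$. The limiting EM map is $\mapR\eqdef\bar\theta\circ\mapS$, its set of fixed points is $\Lset$, and $\lyap\eqdef\exp\ell$.

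\section{Proof of the convergence of BOEM}
\label{sec:boem}

We use Corollary~\ref{cor:additive} and Theorem~\ref{th:lik}, whose proofs do not depend on this section. The ascent inequality below is that of Dempster, Laird and Rubin \cite{dlr}. The last step is a direct form of the Lyapunov arguments of Wu \cite{wu} and of Fort and Moulines \cite{fm}; it takes the place of \cite[Proposition~A.1]{main}.

\begin{theorem}
\label{th:boem}
Let $\bar p>2$. Assume H1, H2, H3-($\bar p$) and H4, and that $\lyap(\Lset)$ has empty interior.
\begin{enumerate}[(i)]
\item For every orbit $\check\theta_{n+1}=\mapR(\check\theta_n)$, there is $w_\star$ such that the distance from $\check\theta_n$ to $\{\theta\in\Lset:\lyap(\theta)=w_\star\}$ tends to $0$.
\item If H5 and H6-($\bar p$) also hold, the same is $\PP$-a.s.\ true of $\{\theta_n\}_{n\ge0}$.
\end{enumerate}
\end{theorem}

The level $w_\star$ depends on the initial value and, in (ii), on the sample path.

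\begin{proof}
\emph{The map $\mapR$.} By H1(a) and H3, Corollary~\ref{cor:additive} applies to $h=S$, and Theorem~\ref{th:lik}(ii) applies as well. In particular $\mapS$ and $\ell$ are continuous. To see that $\mapR$ is well defined, fix $\theta$ and consider the probabilities $\nu_k:h\mapsto\EE[\Phi^{\chi,-k-1}_{\theta,0,k}(h)]$ on $\Xset^2\times\Yset$. If $|h|\le1+|S|$, Lemma~\ref{lem:forget} gives
\[
|\nu_{k+1}(h)-\nu_k(h)|\le2\kappa^k\,\EE[1+S^*(Y_0)]\;.
\]
So $\nu_k$ converges, in total variation weighted by $1+|S|$, to a probability $\nu$, and $\mapS(\theta)=\nu(S)$. The mean of an integrable random vector lies in any convex subset of $\Rset^d$ containing its values \cite[Section~2.7]{ferguson}. Hence $\mapS(\theta)\in\Sset$.

\emph{Ascent.} Apply Jensen's inequality to \eqref{eq:ratio} with $r=0$, divide by $t$ and let $t\to\infty$. By Corollary~\ref{cor:additive} and Theorem~\ref{th:lik},
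\[
\ell(\theta')-\ell(\theta)\ge\phi(\theta')-\phi(\theta)+\langle\mapS(\theta),\psi(\theta')-\psi(\theta)\rangle\;.
\]
The right-hand side vanishes at $\theta'=\theta$, and its unique maximizer is $\theta'=\mapR(\theta)$. Therefore
\begin{equation}
\label{eq:ascent}
\ell(\mapR(\theta))\le\ell(\theta)\quad\Longrightarrow\quad\theta\in\Lset\;.
\end{equation}

\emph{Vanishing of the error.} Corollary~\ref{cor:additive}(ii) is uniform in $\theta$ and $\chi$, so $S_n-\mapS(\theta_n)\to0$ a.s. Since $ab>1$, H5 and H6 give $\sum_n\EE|\widetilde S_n-S_n|<\infty$. Thus $\widetilde S_n-\mapS(\theta_n)\to0$ a.s. On this event, by continuity of $\mapS$ and $\bar\theta$, every subsequence satisfies
\begin{equation}
\label{eq:subseq}
\theta_{n_j}\to\theta\quad\Longrightarrow\quad\theta_{n_j+1}\to\mapR(\theta)\;.
\end{equation}
Orbits of $\mapR$ also satisfy \eqref{eq:subseq}, so the next step proves both (i) and (ii).

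\emph{Convergence.} Suppose that $\liminf\ell(\theta_n)<\limsup\ell(\theta_n)$. As $\ell(\Lset)$ has empty interior, some $v\notin\ell(\Lset)$ lies strictly between these numbers. Then $\ell(\theta_n)\ge v>\ell(\theta_{n+1})$ for infinitely many $n$. By \eqref{eq:subseq}, a limit point $\theta$ along these indices satisfies $\ell(\theta)\ge v\ge\ell(\mapR(\theta))$. By \eqref{eq:ascent}, $\theta\in\Lset$, and so $v=\ell(\theta)\in\ell(\Lset)$, a contradiction.

Hence $\ell(\theta_n)$ has a limit, say $\log w_\star$. By \eqref{eq:subseq}, every limit point $\theta$ of the sequence satisfies $\ell(\mapR(\theta))=\ell(\theta)=\log w_\star$, and it belongs to $\Lset$ by \eqref{eq:ascent}. Since $\Theta$ is compact, the result follows.
\end{proof}

\section{Limit theorems for HMM}
\label{sec:hmm}

Sections~\ref{sec:forget} and~\ref{sec:lln} contain the two tools. They are applied to the log-likelihood in Section~\ref{sec:lik} and to the score in Section~\ref{sec:score}.

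\subsection{Two-sided forgetting}
\label{sec:forget}

Forgetting for HMM goes back to Baum and Petrie \cite{bp}. In \cite[Lemmas~3.1--3.2 and Proposition~3.3]{supp}, the past and the future are treated separately and then combined. We condition on both ends of an interval and move them outwards together, as in the uniqueness theory of one-dimensional Gibbs measures (see \cite[Chapter~8]{georgii}). One use of Doeblin's minorization is then enough.

In this subsection $\theta$ is fixed and omitted, and the functions $g_\theta(\cdot,Y_i)$ in \eqref{eq:path} are replaced by arbitrary positive $\lambda$-integrable functions $g_i$. We write $\osc(h)$ for the diameter of the range of $h$.

\begin{lemma}
\label{lem:forget}
Assume H2. Let $h:\Xset^2\to\Rset^d$ be bounded and measurable, and let $k\ge0$. If $r,r'<s-k$ and $t,t'\ge s+k$, then, for all $\chi,\chi'$,
\[
\big|\Phi^{\chi,r}_{s,t}(h)-\Phi^{\chi',r'}_{s,t'}(h)\big|\le\kappa^k\osc(h)\;.
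\]
\end{lemma}

\begin{proof}
Take $s=0$. Fix $x_{-k-1}=z$ and $x_k=z'$, and give the variables in between the measure
\[
\prod_{i=-k}^{k}m(x_{i-1},x_i)g_i(x_i)\prod_{i=-k}^{k-1}\lambda(\rmd x_i)\;.
\]
Let $N_k(z,z')$ be its mass, and $u_k(z,z')$ the mean of $h(x_{-1},x_0)$ under its normalization; thus $u_0=h$. The variables $x_{-k},\dots,x_{k-1}$ occur in no other factor of \eqref{eq:path}. Integrating them first shows that both quantities in the statement are averages of $u_k$, so they differ by at most $\osc(u_k)$. In the same way,
\[
u_{k+1}(x,x')=\frac{\int u_k(z,z')\,m(x,z)m(z',x')\,\pi(\rmd z,\rmd z')}{\int m(x,z)m(z',x')\,\pi(\rmd z,\rmd z')}\;,
\]
where $\pi$ is the probability proportional to $g_{-k-1}(z)N_k(z,z')\lambda(\rmd z)\lambda(\rmd z')$. By H2, $u_k$ is integrated here against $(1-\kappa)\pi$ plus a nonnegative measure of mass $\kappa$. Since $\pi$ does not depend on $(x,x')$, we get $\osc(u_{k+1})\le\kappa\,\osc(u_k)$.
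\end{proof}

\subsection{Uniform law of large numbers}
\label{sec:lln}

Call a random variable $f=f(\bfY)$ \emph{local} if it is a function of finitely many $Y_t$. We average over windows $I_n=\{r_n+1,\dots,t_n\}$, writing
\[
A_nf\eqdef\frac1{|I_n|}\sum_{s\in I_n}f(\vartheta^s\bfY)\;,
\]
in either of two cases:
\begin{enumerate}[(I)]
\item $I_n=\{1,\dots,n\}$ and $p=1$;
\item $I_n=\{T_n+1,\dots,T_{n+1}\}$, H5 holds and $p>2$.
\end{enumerate}
Let $\Cset$ be the separable Banach space of continuous functions from $\Theta$ to a Euclidean space, with the supremum norm $\|\cdot\|$. The passage from real to $\Cset$-valued variables below is Mourier's argument \cite{mourier}.

\begin{lemma}
\label{lem:local}
Assume H4(a). In cases (I) and (II), $A_nf\to\EE f$ a.s.\ for every local $f$, real or $\Cset$-valued, with $\EE\|f\|^p<\infty$.
\end{lemma}

\begin{proof}
Let $f$ be real. Case (I) is Birkhoff's theorem, since a mixing sequence is ergodic. For (II), Davydov's inequality \cite{davydov} states that
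\[
|\mathrm{Cov}(U,V)|\le C\alpha^{1-2/p}\|U\|_p\|V\|_p\;,
\]
where $C$ is a universal constant and $\alpha$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(U)$, $B\in\sigma(V)$. If $f$ depends on $Y_{-k},\dots,Y_k$ and $j\ge2k$, then $\alpha\le\beta(j-2k)$ for $U=f(\bfY)$ and $V=f(\vartheta^j\bfY)$. The covariances are thus summable, and $\mathrm{Var}(A_nf)=O(1/\tau_{n+1})$. By H5, $\EE\sum_n(A_nf-\EE f)^2<\infty$, which gives the claim.

If $f$ is $\Cset$-valued and $\varepsilon>0$, choose a function $f'$ of $f$ with finitely many values and $\EE\|f-f'\|\le\varepsilon$. The real case applies to $\|f-f'\|$ and to the indicators of the values of $f'$. Hence $\limsup_n\|A_nf-\EE f\|\le2\varepsilon$ a.s.
\end{proof}

\begin{proposition}
\label{prop:lln}
Assume H4(a), and consider case (I) or (II). Let $F^{\chi,r}_{s,t}$, $r<s\le t$, be local $\Cset$-valued variables with $F^{\chi,r+1}_{s+1,t+1}(\bfY)=F^{\chi,r}_{s,t}(\vartheta\bfY)$. Suppose that, for a function $H$ with $\EE[H(Y_0)^p]<\infty$,
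\begin{equation}
\label{eq:array}
\|F^{\chi,r}_{s,t}\|\le H(Y_s)\;,\qquad\|F^{\chi,r}_{s,t}-F^{\chi',r'}_{s,t'}\|\le\kappa^kH(Y_s)
\end{equation}
whenever $k\ge0$, $r,r'<s-k$ and $t,t'\ge s+k$. Then $F\eqdef\lim_kF^{\chi,-k-1}_{0,k}$ exists in $\Cset$ and does not depend on $\chi$. Moreover $\EE F\in\Cset$ and
\begin{equation}
\label{eq:lln}
\sup_\chi\Big\|\frac1{|I_n|}\sum_{s\in I_n}F^{\chi,r_n}_{s,t_n}-\EE F\Big\|\longrightarrow0\;,\quad\as
\end{equation}
\end{proposition}

\begin{proof}
Fix $\chi'$ and set
\[
f_k\eqdef F^{\chi',-k-1}_{0,k}\;,\qquad e_k\eqdef\kappa^kH(Y_0)+(H(Y_0)-k)^+\;.
\]
By \eqref{eq:array}, $f_k$ has a limit $F$ which does not depend on $\chi'$, and $\|f_k-F\|\le e_k$. As $\|F\|\le H(Y_0)$, the mean $\EE F$ exists in $\Cset$.

Replace each summand in \eqref{eq:lln} by $f_k(\vartheta^s\bfY)$. The error is at most $\kappa^kH(Y_s)$, except for the first $k$ and last $k$ indices of $I_n$, where it is at most $H(Y_s)\le k+(H(Y_s)-k)^+$. So the supremum in \eqref{eq:lln} is bounded by
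\[
2k^2/|I_n|+A_ne_k+\|A_nf_k-\EE f_k\|+\EE e_k\;.
\]
By Lemma~\ref{lem:local}, this bound tends a.s.\ to $2\,\EE e_k$ as $n\to\infty$. Finally $\EE e_k\to0$ as $k\to\infty$.
\end{proof}

Continuity in $\theta$ will come from the following condition:
\begin{equation}
\label{eq:C}
\lim_{\theta'\to\theta}\ \sup_{x,x'}\,|\log q_{\theta'}(x,x',y)-\log q_\theta(x,x',y)|=0\qquad\text{for all }\theta,y\;.
\end{equation}
It holds under H1(a) as soon as $S^*(Y_0)<\infty$ a.s. By \eqref{eq:ratio}, it implies that $\ell^{\chi,r}_{\theta,t}$ is continuous in $\theta$. It then also implies that $\rmd P^{\chi,r}_{\theta',t}/\rmd P^{\chi,r}_{\theta,t}\to1$ uniformly as $\theta'\to\theta$.

\begin{corollary}
\label{cor:additive}
Assume H2, H4(a) and \eqref{eq:C}. Let $h_\theta(x,x',y)$ be measurable, and continuous in $\theta$, with $\EE[h^*(Y_0)]<\infty$. Then $\bar h(\theta)\eqdef\EE[\lim_k\Phi^{\chi,-k-1}_{\theta,0,k}(h_\theta)]$ is well defined, does not depend on $\chi$, and is continuous. Moreover,
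\[
\sup_{\chi,\theta}\Big|\frac1{|I_n|}\sum_{s\in I_n}\Phi^{\chi,r_n}_{\theta,s,t_n}(h_\theta)-\bar h(\theta)\Big|\longrightarrow0\;,\quad\as
\]
\begin{enumerate}[(i)]
\item for $I_n=\{1,\dots,n\}$;
\item for $I_n=\{T_n+1,\dots,T_{n+1}\}$, if H5 holds and $\EE[h^*(Y_0)^p]<\infty$ for some $p>2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $F^{\chi,r}_{s,t}:\theta\mapsto\Phi^{\chi,r}_{\theta,s,t}(h_\theta)$ is continuous, by the preceding observation and bounded convergence. By Lemma~\ref{lem:forget}, it satisfies \eqref{eq:array} with $H=2h^*$.
\end{proof}

\subsection{Convergence of the normalized log-likelihood}
\label{sec:lik}

Leroux \cite{leroux} obtained the pointwise limit for finite $\Xset$ from Kingman's theorem. The approach through increments, followed in \cite{supp}, is that of Douc, Moulines and Ryd\'en \cite{dmr}, and the next lemma is their estimate with another constant. Continuity and uniformity then need no separate argument.

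\begin{lemma}
\label{lem:increment}
Assume H2. If $k\ge0$ and $r,r'<s-k$, then
\[
\log\sigma_-\le\delta^{\chi,r}_{\theta,s-1}-\log b_\theta(Y_s)\le\log\sigma_+\;,\qquad
\big|\delta^{\chi,r}_{\theta,s-1}-\delta^{\chi',r'}_{\theta,s-1}\big|\le\kappa^k\frac{\sigma_+}{\sigma_-}\;.
\]
In particular, the first limit in \eqref{eq:limits} exists and does not depend on $\chi$.
\end{lemma}

\begin{proof}
In Lemma~\ref{lem:forget}, take $g_i=g_\theta(\cdot,Y_i)$ for $i<s$, $g_i=1$ for $i\ge s$, and $h(x,x')=\int q_\theta(x,z,Y_s)\lambda(\rmd z)$. The variables $x_s,\dots,x_t$ integrate out, so $\Phi^{\chi,r}_{s,t}(h)=\exp\delta^{\chi,r}_{\theta,s-1}$ for every $t\ge s$. The values of $h$ lie in $[\sigma_-b_\theta(Y_s),\sigma_+b_\theta(Y_s)]$, and on this interval the logarithm is Lipschitz with constant $1/(\sigma_-b_\theta(Y_s))$. Both bounds follow.
\end{proof}

\begin{theorem}
\label{th:lik}
Assume H2 and H4.
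\begin{enumerate}[(i)]
\item For all $\theta$ and $\chi$, $\ell(\theta)$ is finite and $T^{-1}\ell^{\chi,0}_{\theta,T}\to\ell(\theta)$ a.s.
\item Assume also \eqref{eq:C}, for instance H1(a) with $S^*(Y_0)<\infty$ a.s. Then $\ell$ is continuous and
\[
\sup_{\chi,\theta}\big|T^{-1}\ell^{\chi,0}_{\theta,T}-\ell(\theta)\big|\longrightarrow0\;,\quad\as
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), write $\ell^{\chi,0}_{\theta,T}=\sum_{s=1}^T\delta^{\chi,0}_{\theta,s-1}$ and apply Proposition~\ref{prop:lln}, case (I), to the continuous functions $F^{\chi,r}_{s,t}:\theta\mapsto\delta^{\chi,r}_{\theta,s-1}$. By Lemma~\ref{lem:increment}, \eqref{eq:array} holds with
\[
H(y)=\sup_\theta|\log b_\theta(y)|+|\log\sigma_-|+|\log\sigma_+|+\sigma_+/\sigma_-\;,
\]
which is integrable by H4(b). By stationarity, $\EE F=\ell$. Part (i) is part (ii) for $\Theta=\{\theta\}$, where \eqref{eq:C} is automatic.
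\end{proof}

\subsection{Convergence of the normalized score}
\label{sec:score}

In \cite[Lemmas~3.9--3.11]{supp}, as in \cite{dmr}, the increments are differentiated and their gradients are shown to form a Cauchy sequence. Tadi\'c and Doucet \cite{td} work with the stability of the filter derivatives. We use Fisher's identity to view the score as a smoothed sum, as does Capp\'e \cite[Section~4]{cappe}, who proves the pointwise analogue of Corollary~\ref{cor:additive}(i) for well-specified finite-state models. Since our convergence is uniform, it also yields the differentiability of $\ell$.

\begin{itemize}
\item[\textbf{S1}] $m_\theta(x,x')$ and $g_\theta(x,y)$ are continuously differentiable in $\theta$, and $\Upsilon_\theta\eqdef\nabla_\theta\log q_\theta$ satisfies $\EE[\Upsilon^*(Y_0)]<\infty$.
\end{itemize}

Calculus on the boundary of a compact set needs a convention, which \cite{supp} leaves implicit. We take it that nearby points $\theta,\theta'$ are joined in $\Theta$ by a piecewise $C^1$ path of length at most $K|\theta-\theta'|$, for a constant $K$. This covers convex sets and closures of Lipschitz domains. For an arbitrary $\Theta$, applying the theorem to closed balls gives its conclusions locally in the interior of $\Theta$, and on all of $\Theta$ if the assumptions hold on a neighborhood.

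\begin{theorem}
\label{th:score}
Assume H2, H4(a) and S1. Almost surely, $\theta\mapsto\ell^{\chi,0}_{\theta,T}$ is continuously differentiable for all $\chi$ and $T$. There is a deterministic continuous function $D$ such that
\[
\sup_{\chi,\theta}\big|T^{-1}\nabla_\theta\ell^{\chi,0}_{\theta,T}-D(\theta)\big|\longrightarrow0\;,\quad\as
\]
Whenever \eqref{eq:limits} defines a real-valued function $\ell$, as \cite[Theorem~3.12]{supp} presupposes, $\ell$ is continuously differentiable and $\nabla\ell=D$.
\end{theorem}

\begin{proof}
For $\theta'$ near $\theta$, we have $|\log q_{\theta'}-\log q_\theta|\le K\Upsilon^*(y)|\theta'-\theta|$. This gives \eqref{eq:C} and, by bounded convergence, allows us to differentiate \eqref{eq:ratio} at $\theta'=\theta$:
\[
\nabla_\theta\ell^{\chi,0}_{\theta,T}=\sum_{s=1}^T\Phi^{\chi,0}_{\theta,s,T}(\Upsilon_\theta)\;.
\]
The summands are continuous in $\theta$, and Corollary~\ref{cor:additive}(i) gives the uniform convergence, with $D=\bar\Upsilon$.

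If $\ell(\theta)$ is finite, then $\log b_\theta(Y_0)$ is integrable by Lemma~\ref{lem:increment}, so Theorem~\ref{th:lik}(i) applies with $\Theta=\{\theta\}$. Fix nearby $\theta,\theta'$ and a path $\gamma$ from $\theta$ to $\theta'$ as above. Integrating the normalized score along $\gamma$ and letting $T\to\infty$ gives the deterministic identity
\[
\ell(\theta')-\ell(\theta)=\int_\gamma\langle D(u),\rmd u\rangle=\langle D(\theta),\theta'-\theta\rangle+o(|\theta'-\theta|)\;,
\]
where the last equality uses the continuity of $D$.
\end{proof}

\section{Additional remarks}
\label{sec:remarks}

\subsection{Scope of the proofs}

Theorems~\ref{th:lik} and~\ref{th:score} use H4(a) only through stationarity and ergodicity. The convergence of the score is uniform in $\theta$ and $\chi$, whereas it is pointwise in \cite{supp}. In Theorem~\ref{th:boem}, the distributions $\chi_n$ may depend on the data; for example, $\chi_n$ may be the filter at the end of the previous block. The rates in \cite[Theorem~4.1(iii) and Section~5]{main} are separate results, which we neither use nor reprove.

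\subsection{The finiteness condition in Theorem~\ref{th:lik}}

The condition $S^*(Y_0)<\infty$ is contained in H3, so it adds nothing to Theorem~\ref{th:boem}. However, \cite[Theorem~3.8]{supp} lists only H1, H2 and H4, although the domination argument in \cite[Lemma~3.7]{supp} needs this condition. Without it, continuity and uniform convergence can both fail, as the following example shows.

Take $\Theta=[0,1]$, $\Xset=\{2,4,8,\dots\}$, the probability $\lambda(\{x\})=\rme^{-x}/Z$, and $m_\theta=1$. Let $\mu$ be the standard Gaussian law on $\Yset=\Rset$. Let the $Y_t$ be i.i.d.\ and uniform on the Cantor set $\mathsf K$. The digits of $y\in\mathsf K$ provide bits $\xi_x(y)\in\{0,1\}$, $x\in\Xset$, which are independent and fair under this law. Put $\phi=0$, $\psi(\theta)=(\theta,\theta^2)$ and
\[
S(\cdot,x,y)=\begin{cases}(y,\,-1/2)&\text{if }y\notin\mathsf K\;,\\(2x^2\xi_x(y),\,-x^3)&\text{if }y\in\mathsf K\;.\end{cases}
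\]
As $\mu(\mathsf K)=0$, $g_\theta=\exp\langle S,\psi(\theta)\rangle$ is a transition density. Assumptions H1, H2 and H4(a) hold, with $\Sset=\Rset\times(-\infty,0)$. We have $\ell^{\chi,0}_{\theta,T}=\sum_{t=1}^T\log b_\theta(Y_t)$, where, for $y\in\mathsf K$,
\[
Z\,b_\theta(y)=\sum_{x\in\Xset}\exp\{-x+2x^2\xi_x(y)\theta-x^3\theta^2\}\;.
\]
Each term is at most $\exp\{-x(1-x\theta)^2\}\le1$. It is at most $\rme^{-x/4}$ unless $1/2<x\theta<3/2$, which happens for at most two values of $x$. The first term is at least $\rme^{-10}$. Hence H4(b) holds.

As $z\to\infty$ in $\Xset$, dominated convergence applied to the terms $x\ne z$ gives $b_{1/z}(y)=1+\xi_z(y)/Z+o(1)$, uniformly on $\mathsf K$. Thus
\[
\ell(1/z)\longrightarrow\eta\eqdef\tfrac12\log(1+1/Z)>0=\ell(0)\;,
\]
and $\ell$ is discontinuous. Moreover, for each $T$, there are a.s.\ infinitely many $z$ with $\xi_z(Y_1)=\dots=\xi_z(Y_T)=0$. Therefore $\sup_\theta|T^{-1}\ell^{\chi,0}_{\theta,T}-\ell(\theta)|\ge\eta$ for all $T$, a.s.

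\begin{thebibliography}{99}

\bibitem{bp}
L.~E. Baum and T.~Petrie.
\newblock Statistical inference for probabilistic functions of finite state {M}arkov chains.
\newblock {\em Ann. Math. Statist.}, 37:1554--1563, 1966.

\bibitem{cappe}
O.~Capp\'e.
\newblock Online {EM} algorithm for hidden {M}arkov models.
\newblock {\em J. Comput. Graph. Statist.}, 20(3):728--749, 2011. arXiv:0908.2359.

\bibitem{davydov}
Yu.~A. Davydov.
\newblock Convergence of distributions generated by stationary stochastic processes.
\newblock {\em Theory Probab. Appl.}, 13:691--696, 1968.

\bibitem{dlr}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
\newblock Maximum likelihood from incomplete data via the {EM} algorithm.
\newblock {\em J. Roy. Statist. Soc. Ser. B}, 39:1--38, 1977.

\bibitem{dmr}
R.~Douc, E.~Moulines, and T.~Ryd\'en.
\newblock Asymptotic properties of the maximum likelihood estimator in autoregressive models with {M}arkov regime.
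\newblock {\em Ann. Statist.}, 32(5):2254--2304, 2004.

\bibitem{ferguson}
T.~S. Ferguson.
\newblock {\em Mathematical Statistics: A Decision Theoretic Approach}.
\newblock Academic Press, 1967.

\bibitem{fm}
G.~Fort and E.~Moulines.
\newblock Convergence of the {M}onte {C}arlo expectation maximization for curved exponential families.
\newblock {\em Ann. Statist.}, 31(4):1220--1259, 2003.

\bibitem{georgii}
H.-O. Georgii.
\newblock {\em Gibbs Measures and Phase Transitions}.
\newblock de Gruyter, 1988.

\bibitem{main}
S.~Le~Corff and G.~Fort.
\newblock Online {E}xpectation {M}aximization based algorithms for inference in {H}idden {M}arkov {M}odels.
\newblock arXiv:1108.3968, 2011.

\bibitem{supp}
S.~Le~Corff and G.~Fort.
\newblock Supplement paper to ``Online {E}xpectation {M}aximization based algorithms for inference in {H}idden {M}arkov {M}odels''.
\newblock arXiv:1108.4130, 2011.

\bibitem{leroux}
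B.~G. Leroux.
\newblock Maximum-likelihood estimation for hidden {M}arkov models.
\newblock {\em Stochastic Process. Appl.}, 40:127--143, 1992.

\bibitem{mourier}
E.~Mourier.
\newblock \'El\'ements al\'eatoires dans un espace de {B}anach.
\newblock {\em Ann. Inst. H. Poincar\'e}, 13:161--244, 1953.

\bibitem{td}
V.~Z.~B. Tadi\'c and A.~Doucet.
\newblock Stability of optimal filter higher-order derivatives.
\newblock arXiv:1806.09595, 2018.

\bibitem{wu}
C.~F.~J. Wu.
\newblock On the convergence properties of the {EM} algorithm.
\newblock {\em Ann. Statist.}, 11:95--103, 1983.

\end{thebibliography}
\end{document}
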